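# The Gaussian Sample Size of Nonparametric Regression with Mixing Errors of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when $n$ equispaced regression observations can be converted into Gaussian white noise, with vanishing total variation error, by a randomization that knows neither the regression function nor the error law. The errors may be nonstationary. We are given only a bound on their moments of order $p>2$, a bound $V$ on their long-run variance, and a mixing rate $O(k^{-a})$. Put $\nu=\min\{2a+1,p-1\}$ under $\rho$-mixing and $\nu=a(p-1)/(a+p)$ under strong mixing, and assume $\nu>1$. On a bounded Hall–Kerkyacharian–Picard class of effective smoothness $s>\nu/(2\nu-2)$, white noise with sample size $n/v$ is attainable for every $v>V$. Otherwise no fixed fraction of $n$ is attainable. For Hölder smoothness $1/2\le s\le \nu/(2\nu-2)$, the largest attainable sample size is $n^{\kappa-o(1)}$, where $1/\kappa=1/2+1/(4s)+1/(2\nu)$. This last result is proved under strong mixing, and under $\rho$-mixing with $p\le 2a+1$.

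**Keywords:** Le Cam deficiency; $\rho$-mixing; Strong mixing; White noise model; Signed kernel

## 1. Introduction

Let $\varepsilon_1,\varepsilon_2,\dots$ be random variables on a common probability space, and write $\mathcal N_j^k=\sigma(\varepsilon_j,\dots,\varepsilon_k)$. Their mixing coefficients are

$$\rho(k)=\sup_j\ \sup_{X\in L^2(\mathcal N_1^j),\,Y\in L^2(\mathcal N_{j+k}^\infty)}|\operatorname{corr}(X,Y)|,$$

$$\alpha(k)=\sup_j\ \sup_{A\in\mathcal N_1^j,\,B\in\mathcal N_{j+k}^\infty}|P(A\cap B)-P(A)P(B)|.$$

We study the regression model

$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Hall et al. [11] showed that, for independent normal errors, block thresholding is rate optimal over a class $\mathcal H$ of irregular curves. Cai [5] studied the choice of block length and threshold. Doosti and Niroumand [8] considered $\rho$-mixing errors with normal marginals and $\sum\rho(k)<\infty$. Their argument treats the empirical wavelet coefficients as a Gaussian vector, which normal marginals do not guarantee.

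That step raises a general question. Can mixing data be *made* Gaussian, so that results for the white noise model

$$dZ(x)=g(x)\,dx+(n')^{-1/2}\,dW(x),\qquad 0\le x\le1, \tag{1.2}$$

apply without a new proof for each procedure? If so, how large can $n'$ be?

Brown and Low [4] proved that (1.1) and (1.2) are asymptotically equivalent for independent normal errors and smoothness above $1/2$. Grama and Nussbaum [10] allowed independent errors with a known regular density. Cai and Zhou [6] used local medians for independent errors with a common unknown density. Johnstone and Silverman [12] proposed (1.2) as an approximation under short-range dependence, and Carter [7] and Schmidt-Hieber [17] compared experiments with correlated Gaussian errors. We know of no earlier comparison under mixing and moment bounds alone.

We find the exact smoothness threshold for such a comparison. It exceeds $1/2$ and depends on the mixing rate and the moments. For the errors of [8] it equals $3/4$. Above the threshold an arbitrarily small fraction of the sample is lost. Below it, in the cases covered by Theorem 3.2, we find the exact polynomial loss.

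Several devices are borrowed. Approximating a signed kernel by a Markov kernel is the method of Lou et al. [14]. The Poisson product that estimates an exponential without bias goes back to [2]. We also use the median of means [15], a decoupling argument in the spirit of [3], piecewise polynomial multiresolution [1], and a random sign channel like those of [9].

Section 2 describes the errors and the function class. Section 3 contains the results and their proofs.

## 2. Preliminaries

### 2.1. The Errors and the Experiments

Fix $p>2$ and $a,M,V>0$. We call the errors *admissible* if

$$E\varepsilon_i=0,\qquad E|\varepsilon_i|^p\le M,\qquad \operatorname{Var}\Big(\sum_{i\in I}\varepsilon_i\Big)\le V|I|$$

for all $i$ and all intervals $I$ of at least $M$ indices, and if they satisfy the mixing condition in force. This is one of the following.

- **(Cρ)** $\rho(k)\le Mk^{-a}$ for all $k$. We put $\nu=\min\{2a+1,p-1\}$.
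- **(Cα)** $\alpha(k)\le Mk^{-a}$ for all $k$, where $a>p/(p-2)$. We put $\nu=a(p-1)/(a+p)$.

In both cases $1<\nu\le p-1$. Under (Cα) we also have $\nu<a$.

Let $P_g$ be the law of the data (1.1) when the errors have law $P$, and let $Q_{g,n'}$ be the law of (1.2). Le Cam's deficiency is

$$\Delta_n(n')=\inf_{\mathcal K}\ \sup_{g\in\mathcal H}\ \sup_{P\text{ admissible}}\|\mathcal KP_g-Q_{g,n'}\|_{TV},$$

where $\mathcal K$ ranges over Markov kernels. It is nondecreasing in $n'$, since noise can always be added.

The Hellinger distance $h$ satisfies $TV\le h$, $h^2\le2\,TV$ and $h^2\le KL\le\chi^2$. Its square is convex, subadditive on products, and not increased by kernels. If $\mu,\mu'$ are independent copies of a bounded random vector, then

$$\chi^2\big(E\,N(\mu,I)\,\big\|\,N(0,I)\big)=E\,e^{\langle\mu,\mu'\rangle}-1. \tag{2.1}$$

By looking at the largest term, one also sees that

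$$\Big|\sum_{j\le k}x_j\Big|\,1\Big\{\Big|\sum_{j\le k}x_j\Big|>x\Big\}\le k\sum_{j\le k}|x_j|\,1\{|x_j|>x/k\}. \tag{2.2}$$

**Lemma 2.1.** Let $S=\sum c_i\varepsilon_i$ be a sum over $\ell$ consecutive indices, with $|c_i|\le1$. Then $ES^2\le C\ell$. For every $\epsilon>0$,

$$E[|S|;|S|>x]\le C_\epsilon\,\ell\,x^{\epsilon-\nu}\qquad\text{for }x\ge\ell^{1/2+\epsilon}. \tag{2.3}$$

Under (Cρ), if $|\varepsilon_i|\le H$, then for every $q\ge2$,

$$E|S|^q\le C_q(\ell^{q/2}+\ell H^{q-2}). \tag{2.4}$$

**Proof.** Under (Cρ), Theorem 1.1 of Shao [18] gives, for centered functions $X_i$ of $\varepsilon_i$,

$$E\Big|\sum X_i\Big|^q\le C_q\big(\ell^{q/2}\max\|X_i\|_2^q+\ell\max\|X_i\|_q^q\big).$$

This yields the variance bound and (2.4). Next write $S=S'+S''$ by truncating the errors at $y=x^{1-\epsilon/p}$ and centering. Then $E|S''|\le C\ell y^{1-p}$. For large $q$, (2.4) gives $E[|S'|;|S'|>x/2]\le C\ell x^{-\nu}$. Now (2.2) gives (2.3).

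Under (Cα), Davydov's inequality bounds the covariances at lag $k$ by $Ck^{-a(1-2/p)}$, which is summable. Rio's Fuk–Nagaev inequality [16, Chapter 6] then gives, for every $r\ge1$,

$$P(|S|>x)\le C_r\big\{(\ell/x^2)^{r/2}+\ell x^{-p(a+1)/(a+p)}\big\}.$$

Here $p(a+1)/(a+p)=\nu+1$. Take $r$ large and integrate. ∎

### 2.2. The Class of Functions, $\mathcal H$

Fix an integer $N\ge2$ and constants $0\le s_1\le s_2<N$, $0\le\gamma\le1$, $C_0,C_1,C_2>0$ and $C_3\ge1$. Let $\mathcal P$ denote the polynomials of degree less than $N$. Up to constants, the following is the class used in [8], with a bound on $|g|$ added.

**Definition 2.1.** A measurable function $g$ with $|g|\le C_0$ belongs to $\mathcal H$ if, for every $i\ge0$, at most $C_32^{i\gamma}$ of the intervals $[j2^{-i},(j+1)2^{-i}]$ can be declared exceptional so that:

1. on each exceptional interval, $g$ is uniformly within $C_12^{-is_1}$ of an element of $\mathcal P$;
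2. on each other interval, $g$ is uniformly within $C_22^{-is_2}$ of an element of $\mathcal P$.

The *effective smoothness* of $\mathcal H$ is

$$s=\min\{s_2,\ s_1+(1-\gamma)/2\}.$$

For $T=2^i$, let $\mathcal S$ be the space of functions that belong to $\mathcal P$ on each *fine interval* $I_t=((t-1)/T,t/T]$. We give it the $L^2$ norm. By definition, every $g\in\mathcal H$ has an approximant $g_T\in\mathcal S$ with

$$T^{-1}\sum_{t\le T}\sup_{I_t}|g-g_T|^2\le CT^{-2s}. \tag{2.5}$$

## 3. Main Results

Put

$$s^*=\frac{\nu}{2(\nu-1)}.$$

**Theorem 3.1.** Assume (Cρ) or (Cα).

(i) If $s>s^*$ and $v>V$, then $\Delta_n(n/v)=O(n^{-c})$ for some $c>0$.

(ii) If $s\le s^*$, then $\liminf\Delta_n(n/v)>0$ for every $v>0$. Under (Cρ) this holds already for jointly Gaussian errors with a common variance when $p\ge2a+2$, and for independent errors when $p\le2a+2$.

**Theorem 3.2.** Assume (Cα), or (Cρ) with $p\le2a+1$. Let $s_1=s_2=s\in[1/2,s^*]$, and define $\kappa$ by

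$$\frac1\kappa=\frac12+\frac1{4s}+\frac1{2\nu}.$$

Then $\Delta_n(n^{\kappa'})\to0$ for every $\kappa'<\kappa$, while $\liminf\Delta_n(n^\kappa)>0$. The same holds with an ordinary Hölder ball of order $s$ in place of $\mathcal H$.

**Corollary 3.1.** Let the errors range instead over all sequences with $N(0,\sigma^2)$ marginals and $\sum\rho(k)\le M$. If $s>3/4$, then $\Delta_n(n/v)\to0$ for every $v>\sigma^2(1+2M)$. If $s\le3/4$, this fails for every $v$.

Under Theorem 3.1(i), any estimator, test or confidence set for (1.2) can be applied to the transformed data. Its risk under a loss bounded by one changes by $O(n^{-c})$, uniformly in $g$ and $P$. The kernel depends on $\mathcal H$ only through $N$ and a lower bound for $s$, so adaptive procedures remain adaptive.

The constant $V$ cannot be lowered when independent $N(0,V)$ errors are admissible. Indeed, no kernel increases the distance between the laws for $g=0$ and $g=n^{-1/2}$.

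Our lower bounds use nonstationary errors, which the definition of mixing in [8] permits. We do not determine the threshold within stationary errors, nor the exponent below the threshold under (Cρ) with $p>2a+1$.

**Proof of Theorems 3.1 and 3.2.** Parts (a)–(e) construct the kernels. Parts (f)–(h) give the lower bounds.

### Part (a). A kernel for independent vectors

**Lemma 3.1.** Fix $N$ and $\eta\in(0,1)$. For large $K$ there is a Markov kernel from $(\mathbb R^N)^K$ to $\mathbb R^N$ with the following property. Let $X_1,\dots,X_K$ be independent, with $\operatorname{Cov}X_j\preceq(1-\eta)I$. Let the vectors $\theta_j$ satisfy $|\theta_j-\theta_{j'}|\le d$ and

$$|EX_j-\theta_j|+E\big[|X_j-EX_j|;\,|X_j-EX_j|>K^{1/10}\big]\le\beta .$$

Let $\bar\theta$ be the average of the first $K_1=K-\lfloor\sqrt K\rfloor$ of them. Then the squared Hellinger distance between the law of the output and $N(\bar\theta,I/K)$ is at most

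$$CK^8(\beta^2+d^4)+e^{-K^c}.$$

**Proof.** We may assume $\beta,d\le K^{-2}$.

*Localization.* Divide the last $\lfloor\sqrt K\rfloor$ inputs into groups of size $\lfloor K^{1/4}\rfloor$, and take the coordinatewise median of the group means. By the inequalities of Chebyshev and Hoeffding, this pilot is within $K^{-1/9}$ of $\bar\theta$, except with probability $e^{-K^c}$. Condition on such a value. We subtract it from the inputs and add it to the final output, so we may assume $|\bar\theta|\le K^{-1/9}$.

For $j\le K_1$ put

$$X_j'=X_j1\{|X_j|\le2K^{1/10}\}+\tfrac12\sqrt\eta\,\zeta_j,$$

with independent standard normal vectors $\zeta_j$. Then $|EX'_j-\theta_j|\le3\beta$. Because of the normal summand, translating all the $X_j'$ to have means exactly $\theta_j$ costs at most $CK\beta^2$ in $KL$. We may therefore assume

$$EX_j'=\theta_j,\qquad EX_j'X_j'^\top\preceq(1-\eta/2)I,\qquad P(|X_j'|>3K^{1/10})\le e^{-K^c}. \tag{3.1}$$

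*The kernel.* Permute these vectors at random. Put $\Lambda=(1-\eta/10)K$ and $y_j=\sqrt K X'_j/\Lambda$, and draw a Poisson variable $\Pi$ with mean $\Lambda$. If $\Pi>K_1$, which has probability at most $e^{-cK}$, output zero. Otherwise let

$$f_y=\prod_{j\le\Pi}(1-y_j\cdot\nabla)\,\phi,$$

where $\phi$ is the standard normal density. Draw $w$ from the normalized positive part of $f_y$, and output $w/\sqrt K$. For complex $z$,

$$\int e^{z\cdot w}f_y(w)\,dw=e^{z\cdot z/2}\prod_{j\le\Pi}(1+z\cdot y_j). \tag{3.2}$$

In particular $\int f_y=1$, so the density of $w$ is within $2\int f_y^-$ of $f_y$ in $L^1$.

*The negative part.* Fix the permutation and $\Pi\le K_1$. We claim that (3.1) implies

$$E\int f_y^-\le e^{-K^c}. \tag{3.3}$$

We have $\sum Ey_jy_j^\top\preceq(1-\eta/4)I$. By Hoeffding's inequality, the event

$$\max|y_j|\le4K^{-2/5},\qquad \sum y_jy_j^\top\preceq(1-\eta/8)I \tag{3.4}$$

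fails with probability at most $e^{-K^c}$. On this event, for real $t$ with $|t|\le K^{1/5}$, let $\Psi(t)$ be the logarithm of (3.2), and put $\hat y_j=y_j/(1+t\cdot y_j)$. The Hessian $\Sigma_t=I-\sum\hat y_j\hat y_j^\top$ lies between $\eta I/16$ and $I$. Fourier inversion gives

$$f_y(w)=\frac{e^{\Psi(t)-t\cdot w}}{(2\pi)^N}\int e^{i\xi\cdot(\nabla\Psi(t)-w)}e^{-|\xi|^2/2}\prod_j(1+i\xi\cdot\hat y_j)e^{-i\xi\cdot\hat y_j}\,d\xi .$$

The integrand has modulus at most $\exp(-\xi^\top\Sigma_t\xi/2)$. If $w=\nabla\Psi(t)$, it equals this bound times $1+O(K^{-2/5})$, uniformly on bounded sets of $\xi$. Hence $f_y(\nabla\Psi(t))>0$ for large $K$.

Let $w_0=\sum y_j$. If $|w-w_0|<\eta K^{1/5}/32$, strong convexity shows that $\Psi(t)-t\cdot w$ has an interior minimum on $|t|\le K^{1/5}$. Thus $f_y(w)>0$ for such $w$. For any other $w$, let $t$ be the unit vector along $w-w_0$. The inversion formula then gives $|f_y(w)|\le Ce^{-|w-w_0|}$. So $\int f_y^-\le e^{-K^c}$ on (3.4).

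To handle the complement, let $|t|=K^{-1/2}$. Then $|t\cdot\sum Ey_j|\le1$, and Plancherel's identity and independence give

$$E\int f_y^2e^{2t\cdot w}dw=\frac1{(2\pi)^N}\int e^{|t|^2-|\xi|^2}\prod_jE\big[(1+t\cdot y_j)^2+(\xi\cdot y_j)^2\big]d\xi\le C\int e^{-\eta|\xi|^2/4}d\xi .$$

Sum over the $2N$ such vectors $t$ on the coordinate axes. The Cauchy–Schwarz inequality yields $E\|f_y\|_1^2\le CK^{N/2}$. A second application of it, on the complement of (3.4), proves (3.3).

*The law of the output.* The function $f_y$ is affine in each $y_j$. Hence $Ef_y=f_{Ey}$, given the permutation and $\Pi$. By (3.3), any two independent sequences satisfying (3.1) with the same means produce outputs within $e^{-K^c}$ in total variation. We may thus replace $X_j'$ by $N(\theta_j,\eta I/4)$ variables.

Apply (2.1) to compare their random permutation with an independent $N(\bar\theta,\eta I/4)$ sample. The exponent is centered and bounded by $CKd^2$, so the $\chi^2$ divergence is at most $CK^2d^4$. It remains to treat the case $Ey_j=\mu:=\sqrt K\bar\theta/\Lambda$ for all $j$.

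Writing $\phi$ as a $k$-fold convolution gives $\|(1-\mu\cdot\nabla)^k\phi\|_1\le(1+|\mu|\sqrt k)^k$. Moreover, $|\mu|\sqrt\Lambda\to0$ and $P(\Pi=k)\le e^{-\Lambda}(e\Lambda/k)^k$. Therefore the terms with $k>K_1$ contribute at most $e^{-cK}$ in $L^1$ to

$$\sum_{k\ge0}P(\Pi=k)(1-\mu\cdot\nabla)^k\phi .$$

By (3.2), this sum has the Fourier transform of $\phi(\cdot-\Lambda\mu)$. Since $\Lambda\mu=\sqrt K\bar\theta$, the lemma follows. ∎

### Part (b). Decoupling

**Lemma 3.2.** Let $U_1,\dots,U_J$ be produced by independent randomizations from the data in successive index intervals at distance at least $k$ from each other. Suppose that the conditional density of $U_j$ is bounded by a fixed function $\bar f_j$, with $\int\bar f_j\le F$. Then the total variation distance between their joint law and the product of their marginals is at most

$$\min\{\sqrt{JF}\,\rho(k),\ 2JF\alpha(k)\}.$$

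**Proof.** Let $f(u)$ be the conditional density of $U_j$ given the data, and let $\mathcal F$ be generated by the data in the earlier intervals. For each $u$,

$$\operatorname{Var}E[f(u)\mid\mathcal F]\le\rho(k)^2\bar f_j(u)Ef(u),\qquad E\big|E[f(u)\mid\mathcal F]-Ef(u)\big|\le4\alpha(k)\bar f_j(u).$$

The first inequality bounds the mean $\chi^2$ divergence of the conditional law of $U_j$ from its marginal by $F\rho(k)^2$. The chain rule for $KL$ then gives the first bound. The second follows by integrating and telescoping. ∎

### Part (c). Gaussian readings of cells

We divide $[0,1]$ into $J$ equal *bins*, where $J\le T$ are powers of two. Write

$$m=n/T,\qquad b=n/J,\qquad H=(bn/n_0)^{1/2}.$$

The parameters are chosen in one of two ways.

*Case I (Theorem 3.1).* Take $n_0=n$, $n'=n_1=n/v$ and $J=T$. Take $m\asymp n^\mu$ with $1/\nu<\mu<1-1/(2s)$, which is possible because $s>s^*$.

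*Case II (Theorem 3.2).* Fix a small $\delta>0$. Take $n_0=n^\kappa$, $n_1=n_0n^{-\delta}$, $n'=n_0n^{-2\delta}$, and

$$T\asymp n_0^{1/(2s)},\qquad J\asymp\max\{n_0/m,\ n_0^{2/(4s+1)}\},\qquad 8J\le T.$$

The definition of $\kappa$ and the condition $s\ge1/2$ give

$$b_0:=mn/n_0\asymp n_0^{1/\nu},\qquad m\ge c\sqrt{b_0}. \tag{3.5}$$

In both cases $J\le Cn_0$. For some $c_0>0$ and all large $n$, we also have $m\ge n^{c_0}$ and

$$n_1(T^{-2s}+H^{-2\nu})\le n^{-c_0},\qquad \sqrt{n_0J}\,b^{-\nu}\le n^{-c_0},\qquad Jb^{-2a}\le n^{-c_0}. \tag{3.6}$$

In Case I these follow from the choice of $\mu$ and from $\nu\le2a+1$. In Case II the first follows from $H^2\ge b_0$, and the third follows from the second because $\nu\le2a$.

To check the second in Case II, suppose first that $J\asymp n_0/m$. Then $b\asymp b_0$, and the left side is $O(m^{-1/2})$. Otherwise put $u=4s\ge2$. The left side is then of the order of $n_0$ raised to the power

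$$\frac{2\nu+1}{u+1}-\nu\,\frac{u+2}{2u}<-\nu\,\frac{(u-1)(u-2)}{2u(u+1)}\le0 .$$

Let $K\asymp n^\epsilon$ be a power of two. In bounds of the form $K^Cn^{-c}$ below, the exponents $C$ and $c$ do not depend on $\epsilon$. We choose $\epsilon$ last, so that all such bounds are negative powers of $n$. We call them *negligible*.

Under (Cρ), we first clip each $Y_i$ to $[-H,H]$. This changes its mean by $O(H^{1-p})=O(H^{-\nu})$. The new centered errors satisfy Lemma 2.1. They differ from the old ones by $o(1)$ in $L^2$, so Shao's inequality with $q=2$ shows that $V$ increases by only $o(1)$.

A *cell* is a bin in Case I and an eighth of a bin in Case II. Fix a small $\eta>0$ and then a large integer $L$. Divide a cell $I$ into $KL$ equal pieces. The design points in the first fraction $1-\eta$ of a piece form a *block* $B$, of size $\ell_B\asymp b/K$. Record

$$U_B=\ell_B^{-1/2}\sum_{i\in B}Y_i+(\eta n/n_0)^{1/2}\zeta_B,$$

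with independent standard normal $\zeta_B$.

These variables are within negligible total variation distance of being independent. To prove this, replace each centered block sum by zero when its modulus exceeds $x$. This changes both the joint law and the product law by at most the sum of the exceedance probabilities. Lemma 3.2 then applies to $O(JK)$ blocks, with gaps of order $b/K$ and $F\le1+C\sqrt K\,x/H$.

- Under (Cρ), take $x=KH$. By (2.4), each exceedance probability is $O(K^{-q})$ for every $q$. The decoupling error is at most $K^C(Jb^{-2a})^{1/2}$.
- Under (Cα), take $x=b$. By (2.3), the exceedance probabilities sum to at most $K^CJb^{-\nu}$. The decoupling error is at most $K^C\sqrt{n_0J}\,b^{-a}$.

All these terms are negligible by (3.6). The same argument applies if we use only some cells, together with at most $J$ other separated readings having $F\le2$. From now on we work under the product law.

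Let $\Phi$ be the vector of an $L^2(I)$-orthonormal basis of $\mathcal P$, and let $\Phi_B$ be its average over the design points of $B$. For $j\le K$, use the blocks numbered $j,j+K,\dots,j+(L-1)K$ to form the rescaled least squares estimate

$$X_j=\sqrt{n_1/K}\ G_j^{-1}\sum_B\sqrt{\ell_B}\,\Phi_BU_B,\qquad G_j=\sum_B\ell_B\Phi_B\Phi_B^\top .$$

A Riemann sum gives $G_j\succeq(1-2\eta)(n/K)I$ for large $L$. Hence

$$\operatorname{Cov}X_j\preceq\frac{(V+o(1)+\eta n/n_0)\,n_1}{(1-2\eta)\,n}\,I\preceq(1-\eta)I.$$

Let $\theta_j$ be the value of $X_j$ when $Y_i=g_T(i/n)$ and $\zeta_B=0$. The coefficients of the $U_B$ in $X_j$ are $O(\sqrt{n_1/n})$. Apply (2.2), and then (2.3) at $x\asymp K^{1/10}(\ell_Bn/n_1)^{1/2}$. The hypotheses of Lemma 3.1 follow, with

$$\beta\le K^C\sqrt{n_1/J}\,\Big(\sup_I|g-g_T|+H^{-\nu}\Big)+e^{-K^c}.$$

We have $d=0$ in Case I. In Case II, $d\le C\sqrt{n_1/J}\,J^{-s}$, since least squares reproduces polynomials. Summed over cells, $\beta^2$ is negligible by (2.5) and (3.6). So is $d^4$, because in Case II

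$$n_1^2J^{-1-4s}\le Cn^{-2\delta}. \tag{3.7}$$

Apply Lemma 3.1 and rescale. Up to a negligible total error, each cell yields an independent Gaussian element of $\mathcal P$, with mean $A_Ig_T$ and covariance $I/n_1$ in $L^2(I)$. The operator $A_I$ is an average of the least squares maps. It is linear, fixes $\mathcal P$, and has norm at most $K^C$ on $\mathcal S$.

In Case I, $A_Ig_T=g_T$ on $I$. Adding independent white noise on $\mathcal S^\perp$ gives (1.2) with drift $g_T$. Its $KL$ divergence from $Q_{g,n'}$ is $n'\|g-g_T\|_2^2/2$, which is negligible. This proves Theorem 3.1(i).

### Part (d). Gaussian readings of windows

We continue in Case II, where $g_T$ is no longer a polynomial on a bin. A *window* $I$ consists of five consecutive cells of one bin. Let $R_I$ restrict an element of $\mathcal S$ to $I$ and remove its projection on $\mathcal P$. Our aim is a Gaussian reading of $R_Ig_T$.

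Let $\hat g\in\mathcal S$ be the least squares fit to the data, and put $y=\sqrt{n_1}R_I\hat g$. By Lemma 2.1, each fine interval contributes $O(1/n)$ to the variance of $\hat g$. Also $\|E\hat g-g_T\|_\infty\le C(T^{-s}+H^{-\nu})$. Together with (3.7), this gives

$$E|y-Ey|^2\le C\frac{n_1}{mJ}\le Cn^{-\delta},\qquad \sum_{\text{windows}}|Ey|^4\le Cn^{-2\delta}. \tag{3.8}$$

We first replace $y$ by a vector that is always small and has almost the same mean. Form a tree whose root is $I$ and whose first generation consists of the five cells. Split each further node into at most $K$ equal dyadic children, reaching the fine intervals in $O(1/\epsilon)$ steps. This gives an orthogonal decomposition $y=\sum_Dy_D$. Here $y_D$ is supported on the node $D$, is polynomial on each of its children, and is orthogonal to $\mathcal P$.

Put $r=n^{-\delta/4}$. Call $D$ *heavy* if $|\sqrt{n_1}R_D\hat g|>r$. This event depends only on the data in $D$, and by (3.8) its probability is at most $\pi_0=Cn^{-\delta/2}$. Call $D$ *crowded* if it has at least $2^{k+1}$ heavy children, where $k$ is a constant chosen below. Starting from zero at the leaves, define

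$$z_D=y_D1\{|y_D|\le r\}+\sum_{D'\text{ child of }D}\tilde y^{D'},\qquad \tilde y^D=z_D1\{D\text{ not crowded}\}.$$

A child that is not heavy has $|\tilde y^{D'}|\le r$. By orthogonality and induction, $|\tilde y^D|^2\le C_\epsilon Kr^2$ and $|z_D|\le C_\epsilon Kr$. Write $\tilde y=\tilde y^I$. Telescoping gives

$$y-\tilde y=\sum_D\big(y_D1\{|y_D|>r\}+z_D1\{D\text{ crowded}\}\big).$$

Nodes of the same depth are disjoint, so

$$|E(y-\tilde y)|^2\le C_\epsilon\sum_D\Big\{\big(E[|y_D|;|y_D|>r]\big)^2+P(D\text{ crowded})^2\Big\}. \tag{3.9}$$

*Bound for the first term.* Let the children of $D$ have length $\ell/n$, where $\ell\ge m$. Each of the at most $NK$ coordinates of $y_D$ is a sum of $O(K\ell)$ observations with weights $O((n_1/n\ell)^{1/2})$. Since $|Ey_D|\le r/2$, we may center and apply (2.2) and (2.3) at

$$x\asymp K^{-1}n^{\delta/4}(n\ell/n_0)^{1/2}\ge\sqrt{b_0}.$$

The first term is therefore at most $K^C(n_1\ell/n)b_0^{-\nu}$. Over all nodes and windows these terms sum to at most $K^Cn_1b_0^{-\nu}\le K^Cn^{-\delta}$.

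*Bound for the second term.* Let $\pi_j$ be the largest probability that $2^j$ specified, pairwise nonadjacent children are all heavy. Splitting them into a left and a right half gives

$$\pi_j\le(\pi_0+Cm^{-a})\pi_{j-1}\ \text{ under (Cρ)},\qquad \pi_j\le\pi_0\pi_{j-1}+Cm^{-a}\ \text{ under (Cα)}.$$

Choose $k$ large, independently of $\epsilon$. A union bound gives $P(D\text{ crowded})\le K^C/n$ under (Cρ). Under (Cα) there is an additional term $K^Cm^{-a}$. There are $O(T)$ nodes in all, and under (Cα) the relations (3.5) give

$$Tm^{-2a}\asymp b_0^{\nu+1}m^{-2a-2}\le Cb_0^{\nu-a}.$$

Since $\nu<a$ in that case, the sum of (3.9) over windows is negligible.

Now draw a standard normal $w$ in the range of $R_I$, and let $[\,\cdot\,]$ denote clipping to $[-1,1]$. Output $w$ with probability $(1+[\langle\tilde y,w\rangle])/2$, and $-w$ otherwise. The conditional density of this reading is

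$$\phi(w)\big(1+[\langle\tilde y,w\rangle]\big)\le2\phi(w),$$

so the decoupling in Part (c) applies.

Put $\mu=E\tilde y$. Since $|\tilde y|\le n^{-c}$, the marginal density divided by $\phi$ equals $1+\langle\mu,w\rangle$, up to an error smaller than every power of $n$ in each $L^q(\phi)$. Expanding $e^{\langle\mu,w\rangle-|\mu|^2/2}$ shows that the $\chi^2$ divergence from $N(\mu,I)$ is at most $C|\mu|^4+n^{-2}$.

By (3.6), (3.8) and (3.9), both $\sum|\mu|^4$ and $\sum|\mu-\sqrt{n_1}R_Ig_T|^2$ are negligible. After rescaling, we may thus treat the window readings as Gaussian, with means $R_Ig_T$ and covariance $I/n_1$.

### Part (e). Recovering the gaps

The readings must be separated, yet the output must carry the signal everywhere. We achieve both by placing the gaps at random. Number the cells of each bin $1,\dots,8$, and consider two configurations:

- configuration $0$ has the window $1$–$5$ and the cell $7$;
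- configuration $1$ has the window $4$–$8$ and the cell $2$.

Let $\xi_1,\dots,\xi_{J+1}$ be independent fair bits. In bin $t$, read the cell of configuration $\xi_t$. Read its window only if $\xi_t=\xi_{t+1}$. The regions read are then separated by at least one cell, so Parts (c) and (d) apply for every value of $\xi$.

Within a bin, denote the operators of the two configurations by $A_0,R_0$ and $A_1,R_1$, extending polynomials to the whole bin. The operator $\Gamma=\mathrm{Id}-(A_0+A_1)/2$ annihilates $\mathcal P$. The two windows cover the bin and overlap in a quarter of it. By equivalence of norms on $\mathcal P$,

$$\|\Gamma f\|\le K^C\operatorname{dist}(f,\mathcal P)\le K^C(\|R_0f\|+\|R_1f\|).$$

Hence $\Gamma=\Gamma_0R_0+\Gamma_1R_1$ for linear maps $\Gamma_0,\Gamma_1$ of norm at most $K^C$. On bin $t$, form

$$(\text{cell reading})+4\cdot1\{\xi_t=\xi_{t+1}\}\,\Gamma_{\xi_t}(\text{window reading}).$$

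Given $\xi$, this is Gaussian with covariance at most $K^CI/n_1\preceq I/n'$. The covariance is known, so we add independent Gaussian noise to make it exactly $I/n'$. The mean is $g_T+d_t(\xi_t,\xi_{t+1})$. By construction $Ed_t=0$. Since polynomials are reproduced, $\|d_t\|^2\le K^CJ^{-1-2s}$.

Now discard $\xi$. By (2.1), the $\chi^2$ divergence of the resulting mixture from $N(g_T,I/n')$ is

$$E\exp\Big(n'\sum_t\langle d_t,d_t'\rangle\Big)-1\le\exp\big(K^Cn'^2J^{-1-4s}\big)-1.$$

For the inequality, separate odd and even $t$ by Cauchy–Schwarz, and apply Hoeffding's lemma to the independent centered terms. The bound is negligible by (3.7). Completing the output on $\mathcal S^\perp$ as in Part (c) proves the positive assertion of Theorem 3.2.

### Part (f). What a successful kernel must transmit

Suppose that, along a subsequence, some kernels have error tending to zero. For Theorem 3.1(ii) put $n'=n/v$ and $s'=s^*$. For Theorem 3.2 put $n'=n^\kappa$ and $s'=s$. Let

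$$T=2^{i_0}\asymp n'^{1/(2s')},\qquad m=n/T,\qquad b_0=mn/n'.$$

Then (3.5) holds with $n'$ in place of $n_0$.

Let $\psi$ be supported in $[0,1]$ with $\int\psi^2=1$, and put $\psi_t(x)=\sqrt T\psi(Tx-t+1)$. For $U\subset\{1,\dots,T\}$, signs $\omega_t$ and a small constant $\tau>0$, define

$$g_{U,\omega}=\tau(n'|U|)^{-1/2}\sum_{t\in U}\omega_t\psi_t .$$

There is a partition of $\{1,\dots,T\}$ into sets $U$ for which all these functions belong to $\mathcal H$.

- If $s=s_2$, take $\psi$ smooth and $U=\{1,\dots,T\}$. The amplitude is $O(\tau T^{-s})$, so the functions lie in a Hölder ball of radius $O(\tau)$.
- Otherwise take $\psi$ to be a tent function. Among the $i_0$ binary digits of $t-1$, read from the left, leave digit $i$ free when $\lfloor i\gamma\rfloor>\lfloor(i-1)\gamma\rfloor$. Each choice of the other digits defines a set $U$. The amplitude is $O(\tau T^{-s_1})$. At level $i\le i_0$ the function is nonzero on at most $2^{i\gamma}$ intervals, and at finer levels it is linear on every interval.

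**Lemma 3.3.** Let $x_1,\dots,x_J$ be integrable random variables and $S_1,\dots,S_J$ random signs. Suppose that, uniformly in $\omega\in\{\pm1\}^J$,

$$\frac{dP_\omega}{dP_0}=1+\tau J^{-1/2}\sum\omega_jx_j+O(\tau^2)\quad\text{in }L^1(P_0).$$

Put $L(\omega)=J^{-1/2}\sum\omega_jS_j$. If $\omega$ is uniform and the variables are then drawn from $P_\omega$, we have

$$E\sin L(\omega)=\tau\lambda_J\,J^{-1}\sum E_0x_jS_j+O(\tau^2),$$

where $\lambda_J=\sqrt J\sin(J^{-1/2})\cos^{J-1}(J^{-1/2})\in[2/5,1]$.

**Proof.** For fixed signs $S_j$, the average of $\sin L(\omega)$ over $\omega$ is zero. The average of $\omega_j\sin L(\omega)$ is $J^{-1/2}\lambda_JS_j$. ∎

Let $S_t$ be the sign of $\int\psi_t\,dZ$, where $Z$ is the output of the kernel. Apply the lemma in model (1.2), with $x_t=\sqrt{n'}\int\psi_t\,dZ$. Since the kernel reproduces that model, the signals $g_{U,\omega}$ and any admissible errors give

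$$E\sin L(\omega)=\tau\lambda_{|U|}\sqrt{2/\pi}+O(\tau^2)+o(1). \tag{3.10}$$

Fix $\sigma>0$ with $\sigma^2<V$ and $E|N(0,\sigma^2)|^p<M$. Let $P_0$ correspond to $g=0$ and admissible errors $\sigma\zeta+B$, where $\zeta$ is standard normal in $\mathbb R^n$ and $B$ is independent of $\zeta$. Let $u_t$ be the unit vector along $(\psi_t(i/n))_i$, and from now on put $x_t=\langle\zeta,u_t\rangle$.

Suppose that $n'=n/v$. Adding $g_{U,\omega}$ to the data amounts to shifting each $x_t$, $t\in U$, by

$$(1+o(1))\,\tau\omega_t\sigma^{-1}(v/|U|)^{1/2}.$$

Apply Lemma 3.3 to this shift and compare with (3.10). Average over the sets $U$, let $n\to\infty$, and then let $\tau\to0$. We obtain

$$T^{-1}\sum_{t\le T}E_0x_tS_t\longrightarrow\lambda:=\sigma\sqrt{2/(\pi v)}. \tag{3.11}$$

By (3.11) and Lemma 3.3 again, (3.10) holds for these errors with $U=\{1,\dots,T\}$, even when the corresponding signals lie outside $\mathcal H$.

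### Part (g). The obstruction from correlations

Assume (Cρ) with $\nu=2a+1$, and take $n'=n/v$ and $B=0$. We show that a kernel satisfying (3.11) must also transmit correlations in the noise.

Divide the indices $t$ into consecutive groups of size $G$, a fixed power of two with $G\ge2$ and $G\lambda^2\ge2$. There are $J=T(G-1)/2$ pairs $j=\{t,t'\}$ within groups. Put $x_j=x_tx_{t'}$ and $S_j=S_tS_{t'}$. By Jensen's inequality and (3.11),

$$\sum_jE_0x_jS_j=\frac12\sum_{\text{groups}}\Big\{E_0\Big(\sum_tx_tS_t\Big)^2-G\Big\}\ge\frac T2(1+o(1)). \tag{3.12}$$

Under $P_\omega$, let $g=0$ and give $\zeta$ the covariance $I+\Omega$, where

$$\Omega=\tau J^{-1/2}\sum_{j=\{t,t'\}}\omega_j(u_tu_{t'}^\top+u_{t'}u_t^\top).$$

The $u_t$ have disjoint supports, so each error is exactly $N(0,\sigma^2)$. Moreover, $\rho(k)=0$ for $k>Gm+1$. For Gaussian vectors, maximal correlation is attained by linear functions [13]. Since $T\asymp m^{2a}$, every $k$ satisfies

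$$\rho(k)\le\frac{\|\Omega\|}{1-\|\Omega\|}\le C_G\,\tau m^{-a}.$$

These errors are therefore admissible for small $\tau$ and large $n$.

We have $\operatorname{tr}\Omega^2=2\tau^2$, and so

$$E_0(dP_\omega/dP_0)^2=\det(I-\Omega^2)^{-1/2}=1+\tau^2+O(\tau^4).$$

The $x_j$ are centered and orthonormal under $P_0$, and the coefficient of $x_j$ in the likelihood ratio is $\tau J^{-1/2}\omega_j$. By Pythagoras' theorem, the hypothesis of Lemma 3.3 holds. With (3.12) we get

$$E\sin L(\omega)\ge\frac{2\tau}{5G}-C\tau^2-o(1).$$

But $g=0$ for every $\omega$, so the target law does not depend on $\omega$ and the left side is $o(1)$. For small $\tau$ this is a contradiction.

### Part (h). The obstruction from rare bursts

It remains to treat (Cα), and (Cρ) with $\nu=p-1$. The argument covers both choices of $n'$. Write $g_\omega$ for $g_{U,\omega}$ with $U=\{1,\dots,T\}$, and $g_+$ for this function when all signs are positive. Then $|g_\omega|\le C\tau/\sqrt{n'}$.

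Divide the design points of each fine interval into *runs*. Under (Cρ) the runs are single points, and we put $\ell=1$. Under (Cα) their lengths lie between $\ell$ and $2\ell$, where $\ell\asymp b_0^{p/(2a+2p)}$. This is possible because $\ell=o(\sqrt{b_0})=o(m)$.

Let each run be *hit*, independently, with probability

$$q=\frac{\tau\ell\sqrt T}{10n}\asymp\tau\,\ell\,b_0^{-(\nu+1)/2}.$$

Let $\chi_i$ indicate that the run containing $i$ is hit. Attach an independent fair sign to each run, and let $\upsilon_i$ be the sign of the run containing $i$. Consider the centered errors

$$\varepsilon_i^\omega=\sigma\zeta_i+g_\omega(i/n)(1-\chi_i/q),\qquad \varepsilon_i^0=\sigma\zeta_i+\upsilon_i\,g_+(i/n)\,\chi_i/q .$$

Both sequences are admissible for small $\tau$ and large $n$:

- The term added to $\sigma\zeta_i$ has $p$th moment at most $C\tau^pn'^{-p/2}q^{1-p}\le C\tau$.
- Its contribution to the variance of a sum, per observation, is at most $C\tau^2\ell/(qn')\le C\sqrt{b_0/n'}$, which tends to zero.
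- Under (Cρ) the errors are independent. Under (Cα) we have $\alpha(k)=0$ for $k\ge2\ell$. For smaller $k$, the past and the future share at most one run, so $\alpha(k)\le2q\le C\tau\ell^{-a}$.

Take $\omega$ uniform, $g=0$ and errors $\varepsilon^\omega$. Put $L(\omega)=T^{-1/2}\sum\omega_tS_t$. The target law does not depend on $\omega$, so $E\sin L(\omega)=o(1)$.

Obtain $\omega'$ by independently resampling $\omega_t$ in every fine interval that contains a hit. The expected number of hits is at most $\tau\sqrt T/10$. Thus $E|L(\omega)-L(\omega')|\le\tau/5$, and

$$E\sin L(\omega')\le\tau/5+o(1). \tag{3.13}$$

The data equal $g_\omega+\sigma\zeta-g_\omega\chi/q$. Replacing the first term by $g_{\omega'}$ is a Gaussian shift. Its mean $KL$ cost is at most

$$\frac{Cn}{n'\sqrt T}=C\sqrt{b_0/n'}\to0.$$

The vector $\omega'$ is uniform and independent of $(\zeta,g_\omega\chi)$. The signs of the bursts are independent unless some fine interval contains two hits, an event of probability at most $CT(qm/\ell)^2\le C\tau^2$.

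The joint law of $\omega'$ and the data is therefore within $C\tau^2+o(1)$, in total variation, of that of $(\omega',g_{\omega'}+\varepsilon^0)$. By Part (f),

$$E\sin L(\omega')\ge\tfrac25\sqrt{2/\pi}\,\tau-C\tau^2-o(1).$$

Since $\tfrac25\sqrt{2/\pi}>\tfrac15$, this contradicts (3.13) for small $\tau$. The proof of Theorems 3.1 and 3.2 is complete. ∎

**Proof of Corollary 3.1.** Since $\rho$ is nonincreasing, $\rho(k)\le M/k$. After enlarging the moment bound, (Cρ) holds with $a=1$, $p=4$ and $V=\sigma^2(1+2M)$. Thus $s^*=3/4$, and Theorem 3.1(i) gives the first assertion. The Gaussian errors of Part (g) have $N(0,\sigma^2)$ marginals and, for $a=1$, satisfy $\sum\rho(k)\le C_G\tau$. Parts (f) and (g) therefore give the second. ∎
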